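# Non-convexity and worst-case complexity of the NPMLE for empirical Bayes in linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear model with i.i.d. regression coefficients, the coefficient prior may be estimated by nonparametric maximum likelihood (NPMLE). For priors on $[-M,M]$, Fan, Guan, Shen and Wu showed that a gradient flow reaches a near-NPMLE in polynomial time under two hypotheses: high noise, $\sigma^2>M^2\|\mathbf X\|_{\rm op}^2$, and convexity of the negative log-likelihood on a sub-level set. We determine how far each can be relaxed.

We first prove that, for every response vector and noise level, the convexity hypothesis holds only if the design has orthogonal columns. We then remove it. If $\sigma^2\ge M^2\|\mathbf X\|_{\rm op}^2$, a randomized algorithm optimizes the normalized log-likelihood to accuracy $\varepsilon$ in time $\exp(O(\log^2(1/\varepsilon)/\log\log(1/\varepsilon)))$, up to a polynomial in the input size. Under the randomized exponential time hypothesis, this order of the exponent is optimal for worst-case data, even for nearly orthogonal designs and arbitrarily high noise. The noise threshold is also sharp in the worst case: if it is lowered by any constant factor, then some constant accuracy is unattainable in polynomial time unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

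## 1 Introduction

Empirical Bayes methods learn a prior from the data to which it will be applied. We study this problem in the linear model
$$
\mathbf y=\mathbf X\boldsymbol\theta+\boldsymbol\varepsilon,\qquad \theta_1,\dots,\theta_p\overset{iid}{\sim}g_*,\qquad \boldsymbol\varepsilon\sim\mathcal N(0,\sigma^2\operatorname{Id}_n).
$$
Let $\mathcal P(M)$ be the set of distributions on $[-M,M]$, and let $P_g(\mathbf y)$ be the marginal density of $\mathbf y$ under the prior $g$. An NPMLE minimizes
$$
\bar F_n(g)=-\tfrac1p\log P_g(\mathbf y)
$$
over $\mathcal P(M)$. We write $F_{n,*}$ for the minimum, and call $g$ an *$\varepsilon$-NPMLE* if $\bar F_n(g)\le F_{n,*}+\varepsilon$.

When $\mathbf X=\operatorname{Id}$ this is a convex program. For general designs, Fan, Guan, Shen and Wu [FGSW23] proposed a gradient flow that evolves the prior and posterior together. They proved a dimension-free log-Sobolev inequality (LSI) for the smoothed posterior when
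$$
\kappa:=M^2\|\mathbf X\|_{\rm op}^2/\sigma^2
$$
is bounded by a constant less than $1$. They deduced that, for any $\mathbf y$, the flow reaches an approximately stationary prior in time polynomial in the dimensions and $1/\varepsilon$, under mild initial conditions. This prior is a near-NPMLE if $\bar F_n$ is convex on the sub-level set determined by the initialization. They expected such local convexity in certain high-dimensional settings, and left the global landscape as an open question.

We ask what can be achieved without these hypotheses, by any algorithm. There are three contributions.

1. **The convexity hypothesis holds only for orthogonal designs.** If $\mathbf X^\top\mathbf X$ is not diagonal, then for every $\mathbf y$ and $\sigma$, the function $\bar F_n$ is convex on no sub-level set above its minimum.

2. **For $\kappa\le1$, the worst-case complexity is quasi-polynomial.** Put
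$$
\mathsf E(\varepsilon)=\frac{\log^2(1/\varepsilon)}{\log\log(1/\varepsilon)}.
$$
We compute an $\varepsilon$-NPMLE in randomized time $e^{O(\mathsf E(\varepsilon))}$, up to a polynomial in the input size. Under the randomized exponential time hypothesis (ETH), the exponent cannot be reduced to $o(\mathsf E(\varepsilon))$. In particular, maximizing the likelihood to within a constant factor takes time $p^{\Theta(\log p/\log\log p)}$. The lower bound holds for arbitrarily small fixed $\kappa$ and condition numbers arbitrarily close to $1$. The same construction gives, unconditionally, likelihoods with $p^{\Omega(\log p/\log\log p)}$ suboptimal basins that trap the gradient flow.

3. **The threshold $\kappa=1$ is sharp in the worst case.** For each $\kappa_0>1$ there is a constant $\varepsilon>0$ such that no polynomial-time algorithm finds an $\varepsilon$-NPMLE on all instances with $\kappa\le\kappa_0$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

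The lower bounds use specially constructed data. They concern likelihood optimization, and do not assert that $g_*$ is hard to estimate when $\mathbf y$ is drawn from the model.

Section 2 describes the algorithm and the hard designs. Section 3 states the results, and Section 4 discusses open questions. Proofs are in Appendices A–D.

### 1.1 Related work

**Empirical Bayes in sequence models.** The convex geometry of the NPMLE is treated in [Lin95]. For its computation see [KM14] and the recent works [Zha26, GM26]. Moment matching is the standard way to discretize a Gaussian mixture [GvdV01]. Our algorithm uses a one-sided version of it, based on a classical extremal property of Lobatto quadrature [KS66].

**Empirical Bayes in the linear model.** Consistency of the NPMLE was proved in [MSS23, FGSW23], and parametric Langevin dynamics for i.i.d. designs were analyzed in [FKL+25]. The method of moments in [FSWW26] estimates $g_*$ consistently in polynomial time without optimizing the likelihood. Both [FGSW23] and [FSWW26] note that $\bar F_n$ is non-convex in general. We are not aware of an earlier result excluding local convexity, or of complexity lower bounds for this optimization problem.

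**Spin systems.** The Gaussian decomposition that we use to evaluate $\bar F_n$ comes from [BB19], and was applied to regression in [FGSW23, MW25]. Ising models of spectral width less than $1$ can be sampled efficiently [EKZ22]. Hardness above this width was conjectured in [Kun24] and proved in [GKK24]. Our third result is a reduction from the latter theorem. The additional step is to recover a partition function from a near-optimal prior, whose support is not prescribed. Our second result concerns the regime where partition functions are easy to approximate, and needs a different mechanism.

**Quasi-polynomial lower bounds.** Splitting the variables of a formula into blocks is a standard route to such bounds; see [PY96, BKW15]. The new step here is to realize the resulting objective as a marginal likelihood.

### 1.2 Notational conventions

After rescaling we take $M=\sigma=1$, and write $\mathcal P=\mathcal P(1)$, equipped with the weak topology. Set $\mathbf A=\mathbf X^\top\mathbf X$ and $\mathbf h=\mathbf X^\top\mathbf y$. Then $\kappa=\|\mathbf A\|_{\rm op}$ and
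$$
\bar F_n(g)=\text{const}-\frac1p\log Z(g),\qquad Z(g)=\int e^{\mathbf h^\top\boldsymbol\theta-\frac12\boldsymbol\theta^\top\mathbf A\boldsymbol\theta}\,\mathrm dg^{\otimes p}(\boldsymbol\theta).
$$
Any pair $(\mathbf A,\mathbf h)$ with $\mathbf A\succ0$ arises from $\mathbf X=\mathbf A^{1/2}$ and $\mathbf y=\mathbf A^{-1/2}\mathbf h$. For two such pairs,
$$
\sup_g\tfrac1p|\log Z(g)-\log Z'(g)|\le\|\mathbf h-\mathbf h'\|_\infty+\|\mathbf A-\mathbf A'\|_{\rm op}.\tag{1}
$$

An algorithm receives rational data of bit length $\mathsf L$. It may be randomized, must return a finitely supported rational prior, and must succeed with probability at least $2/3$. The randomized ETH (cf. [IP01]) states that, for some $c>0$, no such bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{cv})$.

We write $\mathrm V(f)$ for the total variation of a function on $\mathbb R$, and $W,W'$ for independent standard Gaussian variables. Theorem numbers in [FGSW23] refer to its revised version.

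## 2 Quadrature search and star designs

### 2.1 A data-independent search space

For $\varepsilon\in(0,1/20)$, let $\delta=1/\lceil6/\varepsilon\rceil$, and let $k$ be the least integer with $k!\ge1/\delta$. Let $\mathcal G_\varepsilon$ be the set of priors with at most $2k+2$ atoms, located in $\delta\mathbb Z\cap[-1,1]$, and with weights in $\frac{\delta}{2k+2}\mathbb Z$. Then
$$
\log|\mathcal G_\varepsilon|=O(k\log(1/\delta))=O(\mathsf E(\varepsilon)).
$$
The algorithm estimates $\bar F_n$ at every point of $\mathcal G_\varepsilon$ and returns the best one.

This set need not approximate every likelihood value, because the effective field on a coordinate can be arbitrarily large. However, Lobatto quadrature increases the Laplace transform of a measure at every real argument. This suffices for optimization, whatever the value of $\mathbf y$.

### 2.2 Star designs

The following informal description motivates Appendix C. Suppose that the graph of $\mathbf A$ is a disjoint union of stars and isolated vertices. The leaves and isolated vertices contribute a sequence model log-likelihood. In suitable local coordinates $\mathbf x$ for the prior, this is a multiple of $-\|\mathbf x\|^2$. Each hub sees a weighted sum of the posterior means of its leaves, and contributes a convex function of a linear form in $\mathbf x$.

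At high noise the couplings are weak, so one might expect the concave term to dominate. But the posterior mean is given by the *derivative* of the log-marginal density. For perturbations of Hermite order $k$, differentiation amplifies the squared norm by a factor of order $k$. The hubs can therefore cancel the concave term in $\Omega(k)$ directions at once.

Each direction can be resolved into $k^{\Theta(k)}$ values using $p=k^{O(k)}$ coordinates. A prior then encodes order $k^2\log k$ bits, which matches $\log|\mathcal G_{1/p}|$.

## 3 Theoretical results

### 3.1 Non-convexity of the marginal log-likelihood

**Theorem 3.1.** *Fix any $\mathbf X$ and $\mathbf y$.*

*(a) If $\mathbf X^\top\mathbf X$ is diagonal, then $\bar F_n$ is convex. Otherwise, every nonempty open subset of $\mathcal P$ contains a segment, joining two strictly positive densities, on which $\bar F_n$ is not convex.*

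*(b) If $\mathbf X\ne0$, then every NPMLE has finite support.*

The convexity hypothesis in [FGSW23, Theorem 3.10 and Corollary 3.11] concerns a set containing $\{g:\bar F_n(g)<\bar F_n(g_0)\}$, where $g_0$ is a density. By (b), this open set is nonempty when $\mathbf X\neq0$. By (a), the hypothesis then holds exactly when the columns are orthogonal. The approximate stationarity guarantee of that paper does not use convexity and is unaffected. Part (b) is the usual analyticity argument, and answers the discreteness question in [FGSW23, Section 2.3].

### 3.2 Complexity in high noise

**Theorem 3.2.** *Let $\varepsilon\in(0,1/20)$. If $\kappa\le1$, then for every $\mathbf y$ an $\varepsilon$-NPMLE can be computed in time $\mathrm{poly}(\mathsf L)\,e^{C\mathsf E(\varepsilon)}$, where $C$ is universal.*

For the lower bound, fix any rationals $0<\beta<a\le1/2$. Constants in the rest of this subsection depend only on $(a,\beta)$. An *$(a,\beta)$-instance* is a rational pair $(\mathbf X,\mathbf y)$ with
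$$
n=p,\qquad\|\mathbf X^\top\mathbf X-a\operatorname{Id}\|_{\rm op}\le\beta,\qquad\|\mathbf y\|^2\le C_0p,
$$
where $C_0$ is a sufficiently large constant. These designs satisfy the consistency assumption and the LSI condition of [FGSW23, Assumption 3.1 and Theorem 3.7].

**Theorem 3.3.** *Assume the randomized ETH. There is $c>0$ such that no algorithm computes a $p^{-1/2}$-NPMLE for all $(a,\beta)$-instances in time $\mathrm{poly}(\mathsf L)\,p^{c\log p/\log\log p}$.*

Since $\mathsf E(p^{-1/2})\asymp\log^2p/\log\log p$, this matches Theorem 3.2. It follows from an unconditional statement about the functions that $\bar F_n$ can represent. Call $G:\mathbb R^d\to\mathbb R$ a *$(d,N)$-landscape* if
$$
G(\mathbf x)=\text{const}-\tfrac12\|\mathbf x\|^2+\sum_{r=1}^R\lambda_r|\langle\mathbf e_r,\mathbf x\rangle-b_r|,\tag{2}
$$
where the $\mathbf e_r$ are unit vectors, $R\le N$, $0\le\lambda_r\le N$ and $|b_r|\le N$. The sum in (2) is $N^2$-Lipschitz, so $G_*:=\max G$ is attained in the ball $\|\mathbf x\|\le N^2$.

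**Theorem 3.4.** *Let $d\ge2$, $N\ge d^d$, and let $G$ be a $(d,N)$-landscape. There are an $(a,\beta)$-instance with $N\le p\le N^C$, numbers $\eta\ge Np^{-1/2}$ and $c_0\in\mathbb R$, and a continuous map $\mathbf x:\mathcal P\to\mathbb R^d$, such that $\Phi=(c_0-\bar F_n)/\eta$ satisfies the following.*

*(a) For every $g\in\mathcal P$,*
$$
\Phi(g)\le\max\{G(\mathbf x(g)),\,G_*-1\}+1/N.
$$

*(b) For every $\mathbf x_0$ with $\|\mathbf x_0\|\le N^2$, some smooth, strictly positive density $g$ has*
$$
\|\mathbf x(g)-\mathbf x_0\|\le1/N,\qquad\Phi(g)\ge G(\mathbf x_0)-1/N.
$$

*The instance can be computed from the parameters of $G$ in time $N^C$. For finitely supported rational $g$, the vector $\mathbf x(g)$ can be computed to accuracy $\zeta$ in time polynomial in $N$, $1/\zeta$ and the length of $g$.*

**Corollary 3.5.** *For each $d\ge2$ there is an $(a,\beta)$-instance with $p\le d^{Cd}$ and at least $d^{d^2}$ disjoint sets of priors, each with these properties:*

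- *It contains a local minimizer of $\bar F_n$, and $\bar F_n\ge F_{n,*}+d^{-Cd}$ throughout the set.*
- *It contains a smooth, strictly positive density $g_0$. Started from $g_0$ and its exact posterior, the gradient flow of [FGSW23] keeps its prior in the set for all time.*

Taking block-diagonal copies of an instance leaves $\bar F_n$ unchanged. For fixed $d$, these traps therefore persist as $p\to\infty$, with a gap independent of $p$.

### 3.3 Sharpness of the noise threshold

**Theorem 3.6.** *For every $\kappa_0>1$ there are $\varepsilon,C>0$ with the following property. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm computes an $\varepsilon$-NPMLE for all instances with*
$$
n=p,\qquad C^{-1}\operatorname{Id}\preceq\mathbf X^\top\mathbf X\preceq\kappa_0\operatorname{Id},\qquad\|\mathbf y\|^2\le Cp.
$$

Thus, if $\mathsf{NP}\not\subseteq\mathsf{BPP}$, every fixed accuracy is attainable in polynomial time on the class $\{\kappa\le\kappa_0\}$ if and only if $\kappa_0\le1$.

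## 4 Discussion

For worst-case data, and under the stated complexity assumptions, both hypotheses of [FGSW23] reflect real obstacles. The noise constant cannot be improved. Convexity can be dropped, but at a quasi-polynomial cost in the accuracy. Two questions remain.

1. (Approximate convexity) Theorem 3.1 applies to typical data, but does not bound the negative curvature from below. For well-specified random designs, $\bar F_n$ may be close enough to convex for statistical purposes.

2. (Average-case complexity) We do not know whether the likelihood can be maximized to within a constant factor in polynomial time when $\kappa<1$ and $\mathbf y$ is drawn from the model.

## A Proof of non-convexity

We use simultaneous polynomial recurrence [Fur81, Chapter 1]: for any finite family of real polynomials $Q_\alpha$ with $Q_\alpha(0)=0$, there are arbitrarily large integers $r$ such that $\cos Q_\alpha(r)\ge1/2$ for all $\alpha$.

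*Proof of Theorem 3.1.* Write $E(\boldsymbol\theta)=e^{\mathbf h^\top\boldsymbol\theta-\boldsymbol\theta^\top\mathbf A\boldsymbol\theta/2}$. The first two variations of $Z$ at $g$ have kernels
$$
k(s)=\sum_j\int E|_{\theta_j=s}\,\mathrm dg^{\otimes(p-1)},\qquad K(s,t)=\sum_{j\ne l}\int E|_{\theta_j=s,\theta_l=t}\,\mathrm dg^{\otimes(p-2)}.
$$
Both are entire functions.

(b) At an NPMLE we have $k\le pZ(g)$ on $[-1,1]$, while $\int k\,\mathrm dg=pZ(g)$. Hence $k=pZ(g)$ on the support of $g$. As $s\to+\infty$, the ratio $k(s)/Z(g)$ tends to the number of zero columns, which is less than $p$. So $k-pZ(g)$ is a nonzero entire function, and has finitely many zeros in $[-1,1]$.

(a) If $\mathbf A$ is diagonal, then $Z$ is a product of positive linear functionals, and $\bar F_n$ is convex.

Suppose that some off-diagonal entry $A_{jl}$ is nonzero, and that the conclusion fails on an open set $U$. We may shrink $U$ to be convex. Positive densities are dense and $\bar F_n$ is continuous, so $\bar F_n$ is convex on $U$.

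Fix a finitely supported $g\in U$. Let $\chi$ be a signed measure of mass zero on a finite set $S\subset[-1,1]$. For small $t>0$, the prior $(1-t)g+t\,\mathrm{Unif}(S)$ lies in $U$ and can be perturbed in both directions $\pm\chi$. The second derivative of $\bar F_n$ along $\chi$ is nonnegative there. Letting $t\to0$ gives
$$
\iint\Gamma\,\mathrm d\chi\,\mathrm d\chi\ge0,\qquad\Gamma(s,t):=\frac{k(s)k(t)}{Z(g)}-K(s,t).
$$
Thus
$$
\Gamma_0(s,t)=\Gamma(s,t)-\Gamma(s,0)-\Gamma(0,t)+\Gamma(0,0)
$$
is a positive semidefinite kernel on $[-1,1]$. Limits of finite differences show that its matrix of Taylor coefficients at $(0,0)$ is positive semidefinite. Summing the Taylor series, we obtain
$$
\sum_{\pm,\pm}\Gamma_0(\pm z,\pm\bar z)\ge0\qquad\text{for all }z\in\mathbb C,\tag{3}
$$
where the sum is over all four choices of signs.

Take $z=re^{\mathrm i\pi/4}$ with $r\ge1$. Since $z^2$ is purely imaginary, $k(s)$, $K(s,0)$ and $K(0,s)$ are $e^{O(r)}$ in modulus for $s\in\{\pm z,\pm\bar z\}$. Hence (3) implies
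$$
\operatorname{Re}\sum_{\pm,\pm}K(\pm z,\pm\bar z)\le e^{Cr}.\tag{4}
$$

Because $g$ has finite support, $K(s,t)$ is a finite sum of terms
$$
c\exp\big(us+vt-\tfrac12A_{jj}s^2-\tfrac12A_{ll}t^2-A_{jl}st\big),\qquad c>0,\quad u,v\in\mathbb R,
$$
and every pair $j\ne l$ occurs. So the left side of (4) equals $\sum_\alpha c_\alpha e^{R_\alpha(r)}\cos Q_\alpha(r)$, where $c_\alpha>0$ and the real polynomials $R_\alpha,Q_\alpha$ vanish at $0$.

The product $st$ takes both values $\pm r^2$, so some $R_\alpha$ has leading term $|A_{jl}|r^2$ with $A_{jl}\ne0$. Along a sequence $r\to\infty$, all the cosines are at least $1/2$. This contradicts (4). ∎

## B Analysis of quadrature search

For $a\ge\max_jA_{jj}$ and a finite positive measure $\mu$ on $[-1,1]$, put
$$
\mathcal Z(\mu)=\int e^{\mathbf h^\top\boldsymbol\theta+\frac12\boldsymbol\theta^\top(a\operatorname{Id}-\mathbf A)\boldsymbol\theta}\,\mathrm d\mu^{\otimes p}.
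$$
For a prior $g$, put
$$
\mu_g=e^{-a\theta^2/2}g,\qquad L_g(h)=\int e^{h\theta}\mathrm d\mu_g,\qquad\Lambda_g=\log L_g.
$$
Then $Z(g)=\mathcal Z(\mu_g)$. The derivatives of $\Lambda_g$ are cumulants of a law on $[-1,1]$, so
$$
|\Lambda_g'|\le1,\qquad0\le\Lambda_g''\le1,\qquad|\Lambda_g'''|\le2\Lambda_g''.\tag{5}
$$
In particular $\mathrm V(\Lambda_g')\le2$ and $\mathrm V(\Lambda_g'')\le4$. Write $\mu\preceq\mu'$ if $\int e^{t\theta}\mathrm d\mu\le\int e^{t\theta}\mathrm d\mu'$ for all $t\in\mathbb R$.

**Lemma B.1.** *If $\mu\preceq\mu'$, then $\mathcal Z(\mu)\le\mathcal Z(\mu')$.*

*Proof.* As a function of $\theta_j$, the integrand is a positive multiple of
$$
e^{t\theta_j+(a-A_{jj})\theta_j^2/2}=\mathbb E\,e^{(t+\sqrt{a-A_{jj}}\,W)\theta_j}
$$
for some $t$. Replace $\mu$ by $\mu'$ one coordinate at a time. ∎

*Proof of Theorem 3.2.* Take $a=1$, and let $\delta,k$ be as in Section 2.1. We first show that
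$$
\min_{\mathcal G_\varepsilon}\bar F_n\le F_{n,*}+4\delta.\tag{6}
$$

Let $g$ be an NPMLE. If $\mu_g$ has fewer than $k$ support points in $(-1,1)$, set $\mu_1=\mu_g$. Otherwise let $\mu_1$ be its Lobatto quadrature [KS66]. This is a positive measure on $\pm1$ and $k-1$ interior nodes $t_i$, with the same moments as $\mu_g$ of orders $0,\dots,2k-1$.

In the latter case, let $R$ be the polynomial of degree at most $2k-1$ that interpolates $f(\theta)=e^{t\theta}$ simply at $\pm1$ and doubly at each $t_i$. For each $\theta\in[-1,1]$ there is $\zeta\in[-1,1]$ with
$$
f(\theta)-R(\theta)=\frac{f^{(2k)}(\zeta)}{(2k)!}(\theta^2-1)\prod_i(\theta-t_i)^2\le0.
$$
Therefore $\int f\,\mathrm d\mu_g\le\int R\,\mathrm d\mu_g=\int f\,\mathrm d\mu_1$. In both cases, $\mu_g\preceq\mu_1$ and
$$
\int e^{\theta^2/2}\mathrm d\mu_1\le1+\sum_{j\ge k}\frac{1}{2^jj!}\le1+\delta.
$$

Split each atom of $\mu_1$ between the adjacent points of $\delta\mathbb Z$, preserving its mass and mean. The result $\mu_2$ has at most $2k+2$ atoms, and $\mu_1\preceq\mu_2$ by convexity. The error bound for linear interpolation gives $c:=\int e^{\theta^2/2}\mathrm d\mu_2\le1+2\delta$. By Lemma B.1, the prior $g_2=c^{-1}e^{\theta^2/2}\mu_2$ satisfies $Z(g_2)\ge c^{-p}Z(g)$.

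Round the weights of $(1-\delta)g_2$ up to multiples of $\delta/(2k+2)$, and put the remaining mass on one of its atoms. This gives $g_3\in\mathcal G_\varepsilon$ with $Z(g_3)\ge(1-\delta)^pZ(g_2)$, and (6) follows.

It remains to evaluate the objective. Let $\mathbf S=[(1-\delta)(\operatorname{Id}-\mathbf A)]^{1/2}$. Replacing $\operatorname{Id}-\mathbf A$ by $\mathbf S^2$ changes $p^{-1}\log\mathcal Z(\mu_g)$ by at most $\delta/2$. The modified integral equals $(2\pi)^{-p/2}\int e^{-U}$, where
$$
U(\mathbf w)=\tfrac12\|\mathbf w\|^2-\sum_j\Lambda_g\big(h_j+(\mathbf S\mathbf w)_j\big).
$$
By (5), $\delta\operatorname{Id}\preceq\nabla^2U\preceq\operatorname{Id}$ and $\|\nabla U(0)\|\le\sqrt p$.

For such $U$, the integral can be estimated within a factor $e^{\pm\delta/2}$, with probability $3/4$, using $\mathrm{poly}(p,1/\delta)$ evaluations and operations [GLL20, Theorem 1.1]. For a finite-precision implementation one may use the lattice walk of [AK91], since the integral is concentrated on a cube of polynomial size on which $U$ has a polynomial Lipschitz constant.

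Taking medians of $O(\log|\mathcal G_\varepsilon|)$ repetitions, we estimate $p^{-1}\log Z$ within $\delta$ on all of $\mathcal G_\varepsilon$, with probability at least $2/3$. By (6), the best estimate belongs to a $6\delta$-NPMLE. Finally, $\mathrm{poly}(1/\delta)\le e^{O(\mathsf E(\varepsilon))}$. ∎

## C Lower bounds in high noise

Constants in this appendix depend only on $(a,\beta)$. We keep the notation $\mu_g,L_g,\Lambda_g$ for this value of $a$.

Let $f_g$ be the density of $h=a\theta+\sqrt aW$ when $\theta\sim g$. It equals $L_g$ times the $\mathcal N(0,a)$ density. Our reference prior is $g_\circ\propto e^{a\theta^2/2}$ on $[-1,1]$, for which $\mu_{g_\circ}$ is a multiple of Lebesgue measure. A subscript $\circ$ refers to this prior. Let $F_\circ$ be the distribution function of $f_\circ$, and let $\mathbb E_\circ$ denote expectation under the joint law of $(\theta,h)$. The density $f_\circ$ is even, and
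$$
-(\log f_\circ)''\ge1/a-1\ge1.\tag{7}
$$

### C.1 High-frequency coordinates for the prior

For a polynomial $\psi$ with $\int\psi\,\mathrm dg_\circ=0$, define
$$
s(h)=\mathbb E_\circ[\psi(\theta)\mid h],\qquad w(h)=\frac1{f_\circ(h)}\int_h^\infty sf_\circ.\tag{8}
$$
Integration by parts gives $\mathbb E_\circ[w\ell']=\mathbb E_\circ[s\ell]$ for smooth Lipschitz $\ell$.

**Lemma C.1.** *For each $d\ge2$ there is a family $(\psi_{\mathbf e},s_{\mathbf e},w_{\mathbf e})$ of such triples, linear in $\mathbf e\in\mathbb R^d$, such that for all unit vectors $\mathbf e$,*
$$
\mathbb E_\circ s_{\mathbf e}^2=1,\qquad\mathbb E_\circ w_{\mathbf e}^2\le\frac{\beta^2}{64d},
$$
$$
\|\psi_{\mathbf e}\|_\infty,\ \|s_{\mathbf e}\|_\infty,\ \|w_{\mathbf e}\|_\infty,\ \mathrm V(w_{\mathbf e})\le d^{Cd}.
$$

*Proof.* Let $k=d+\lceil128d/\beta^2\rceil$, and let $\mathcal V$ be the $k$-dimensional space of centered polynomials of degree at most $k$. Write $\|\psi\|$ for the $L^2(g_\circ)$ norm.

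*Conditioning.* Expansion in Legendre polynomials shows that the monomial coefficients of $\psi\in\mathcal V$ are at most $C^k\|\psi\|$. The real polynomial
$$
R(h)=\mathbb E_{W'}\,\psi\big((h+\mathrm i\sqrt aW')/a\big)
$$
therefore satisfies $(\mathbb E_\circ R^2)^{1/2}\le(Ck)^k\|\psi\|$. It also satisfies $\mathbb E_\circ[R(h)\mid\theta]=\psi(\theta)$, so $\|\psi\|^2=\mathbb E_\circ[sR]$. By Cauchy–Schwarz,
$$
\|\psi\|_\infty+\|\psi'\|_\infty\le d^{Cd}(\mathbb E_\circ s^2)^{1/2}.\tag{9}
$$

*Variation.* We have $|s'|=|\operatorname{Cov}(\psi(\theta),\theta\mid h)|\le\|\psi'\|_\infty\Lambda_\circ''$, so $\mathrm V(s)\le2\|\psi'\|_\infty$. Since $\mathbb E_\circ s=0$,
$$
w(h)=\int s'(t)\,\frac{F_\circ(h\wedge t)\,(1-F_\circ(h\vee t))}{f_\circ(h)}\,\mathrm dt.
$$
By log-concavity, $F_\circ/f_\circ$ increases and $(1-F_\circ)/f_\circ$ decreases. The kernel is thus unimodal in $h$, and by symmetry its maximum is at most $1/(2f_\circ(0))$. Hence $\|w\|_\infty+\mathrm V(w)\le C\|\psi'\|_\infty$.

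*A subspace on which $w$ is small.* We compare with the Gaussian measure, as in [Mil18]. Let $\mathcal T$ be the increasing map that transports $\mathcal N(0,1)$ to $f_\circ$. By (7) and Caffarelli's contraction theorem [Caf00], $0<\mathcal T'\le1$.

Put $\tilde s=s\circ\mathcal T$, and define $\tilde w$ from $\tilde s$ as in (8), with the standard Gaussian density in place of $f_\circ$. A change of variables gives $w\circ\mathcal T=\mathcal T'\tilde w$. If $\tilde s=\sum_{j\ge1}c_jH_j$ in orthonormal Hermite polynomials, then $\tilde w=\sum_{j\ge1}c_jH_{j-1}/\sqrt j$.

The conditions $c_1=\dots=c_{k-d}=0$ define a subspace of $\mathcal V$ of dimension at least $d$. On this subspace,
$$
\mathbb E_\circ w^2\le\sum_j\frac{c_j^2}{j}\le\frac{\beta^2}{128d}\,\mathbb E_\circ s^2.
$$
Choose $d$ of its elements that are orthonormal for the form $\mathbb E_\circ s^2$, which is nondegenerate by (9). ∎

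The spare factor $2$ makes this choice effective. In the basis of centered monomials, both quadratic forms have norm at most $d^{Cd}$, and $\mathbb E_\circ s^2$ has least eigenvalue at least $d^{-Cd}$. Numerical integration and approximate diagonalization, to accuracy $d^{-C'd}$, give a suitable $d$-dimensional subspace with rational basis in time $d^{O(d)}$. We then apply Gram–Schmidt.

Theorem 3.4 for a larger $N$ implies its conclusions for a smaller one. After replacing $N$ by a fixed power, we may therefore assume that $N$ is an integer exceeding $d$, the bound $d^{Cd}$ in Lemma C.1, and any required constant.

Define $\ell_g$, $D(g)$ and $\boldsymbol\xi(g)\in\mathbb R^d$ by
$$
\ell_g=\Lambda_g-\Lambda_\circ=\log\frac{f_g}{f_\circ},\qquad D(g)=-\mathbb E_\circ\ell_g=D_{\rm KL}(f_\circ\|f_g),
$$
$$
\langle\mathbf e,\boldsymbol\xi(g)\rangle=\mathbb E_\circ[s_{\mathbf e}\ell_g]=\mathbb E_\circ[w_{\mathbf e}\ell_g'].
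$$
Since $|\ell_g'|\le2$, we have $\|\boldsymbol\xi\|\le1$, and $\boldsymbol\xi$ is continuous by dominated convergence.

**Lemma C.2.** *(a) For every $g\in\mathcal P$,*
$$
D\ge\frac{\|\boldsymbol\xi\|^2}{8N},\qquad D\ge\tfrac12\|\boldsymbol\xi\|^2-N\|\boldsymbol\xi\|^3.
$$
*(b) If $\|\mathbf u\|\le1/(2N)$, then $g=(1+\psi_{\mathbf u})g_\circ$ is a prior with $g\ge g_\circ/2$, and*
$$
D\le\tfrac12\|\mathbf u\|^2+N\|\mathbf u\|^3,\qquad\|\boldsymbol\xi-\mathbf u\|\le N\|\mathbf u\|^2.
$$

*Proof.* For $\ell\in\mathbb R$ and $|t|\le1/2$, convexity of the exponential gives
$$
e^\ell-1-\ell\ \ge\ t\ell+t-(1+t)\log(1+t)\ \ge\ t\ell-\tfrac12t^2-|t|^3.
$$
Take $\ell=\ell_g$ and $t=s_{\mathbf u}$, and use $\mathbb E_\circ e^{\ell_g}=1$. For $\|\mathbf u\|\le1/(2N)$, this yields
$$
D\ge\langle\mathbf u,\boldsymbol\xi\rangle-\tfrac12\|\mathbf u\|^2-N\|\mathbf u\|^3.
$$
The choice $\mathbf u=\boldsymbol\xi/(4N)$ gives the first bound in (a). The choice $\mathbf u=\boldsymbol\xi$ gives the second, which is trivial when $\|\boldsymbol\xi\|>1/(2N)$.

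In (b) we have $\ell_g=\log(1+s_{\mathbf u})$. Both claims follow from $0\le t-\log(1+t)\le t^2/2+|t|^3\le t^2$ for $|t|\le1/2$. ∎

### C.2 The response of a hub

For a unit vector $\mathbf e$, put
$$
c_{\mathbf e}(g)=8d\,\mathbb E_\circ[w_{\mathbf e}^2\Lambda_g'']\in[0,\beta^2/8],\qquad\phi_{g,\mathbf e}(z)=\log\int e^{zt+c_{\mathbf e}(g)t^2/2}\,\mathrm d\mu_g(t),
$$
and let $v_{\mathbf e}=\phi_{\circ,\mathbf e}''(0)$.

**Lemma C.3.** *(a) The function $\phi_{g,\mathbf e}$ is $1$-Lipschitz and $|\phi_{g,\mathbf e}(z)|\le|z|+1$. If $g\ge g_\circ/2$, then $\phi_{g,\mathbf e}(z)\ge|z|-\log(1+|z|)-C$.*

*(b) We have $1/3\le v_{\mathbf e}\le1$. If $D(g)\le1$, then with $\Delta=CN^3D(g)^{1/12}$, the quantity*
$$
\phi_{g,\mathbf e}(z)-\phi_{\circ,\mathbf e}(0)-\tfrac12v_{\mathbf e}z^2
$$
*is at most $\Delta$ for all $z\in\mathbb R$, and at least $-z^4-\Delta$ for $|z|\le1$.*

*Proof.* The first two claims in (a) hold because $|t|\le1$. For the last, restrict the integral to an interval of length $1/(1+|z|)$ at the appropriate endpoint.

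For (b), first take $g=g_\circ$. The law proportional to $e^{ct^2/2}$ on $[-1,1]$, with $c\ge0$, is symmetric and has variance $v\in[1/3,1]$. Its moments satisfy $\mathbb Et^{2j}\le v\le(2j-1)!!\,v^j$ for $j\ge1$. Thus
$$
1+vz^2/2\le\mathbb Ee^{zt}\le e^{vz^2/2},
$$
which gives both bounds with $\Delta=0$.

For general $g$ and $|z|\ge8$, the upper bound follows from (a), since $|z|+2\le z^2/6$. It remains to prove
$$
|\phi_{g,\mathbf e}(z)-\phi_{\circ,\mathbf e}(z)|\le CN^3D^{1/12}\qquad\text{for }|z|\le8.\tag{10}
$$

Pinsker's inequality gives $\|f_g-f_\circ\|_1\le\sqrt{2D}$. Hence
$$
\mathbb E_\circ|\ell_g|=D+2\mathbb E_\circ(\ell_g)_+\le D+\|f_g-f_\circ\|_1\le C\sqrt D.
$$
We also have $|\ell_g(h)|\le2|h|+1$, and $f_\circ(h-t)/f_\circ(h)\le Ce^{C|h|}$ for $|t|\le1$. Cauchy–Schwarz then gives $\mathbb E_\circ|\ell_g(h+t)|\le CD^{1/4}$ for $|t|\le1$.

Since $|\ell_g'''|\le4$, comparison with a second difference of step $t\in(0,1]$ gives
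$$
\mathbb E_\circ|\ell_g''|\le C(t^{-2}D^{1/4}+t).
$$
Optimizing over $t$, we obtain $|c_{\mathbf e}(g)-c_{\mathbf e}(g_\circ)|\le CN^3D^{1/12}$.

Next, the densities $f_g$ are uniformly Lipschitz, so their $L^1$ bound implies $\|f_g-f_\circ\|_\infty\le CD^{1/4}$. That is,
$$
|L_g(h)-L_\circ(h)|\le CD^{1/4}e^{h^2/2a}.
$$
For $0\le c\le\beta^2/8\le a/16$ and $|z|\le8$, it follows that
$$
\Big|\int e^{zt+ct^2/2}\,\mathrm d(\mu_g-\mu_{g_\circ})\Big|=\big|\mathbb E(L_g-L_\circ)(z+\sqrt cW)\big|\le CD^{1/4}.
$$
The integrals against $\mu_g$ and $\mu_{g_\circ}$ are bounded below by a constant, and their logarithms are $\frac12$-Lipschitz in $c$. This proves (10). ∎

### C.3 Construction of the design

*Proof of Theorem 3.4.* We may take the constant in (2) to be zero, so that $G_*\ge0$. Set
$$
T=N^5,\qquad m_1=N^{600},\qquad m_2=T^6m_1,\qquad P=m_2^3,\qquad\omega_i=\sqrt{8dm_i},
$$
and define $\mathbf x(g)=\omega_2\boldsymbol\xi(g)/T$. These exponents are not optimized.

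**Base coordinates.** All diagonal entries of $\mathbf A$ equal $a$. We start with $P$ coordinates having fields $h_j=F_\circ^{-1}((j-\frac12)/P)$. Comparison with the integral of $(F_\circ^{-1})^2$ gives $\sum_jh_j^2\le CP$.

The empirical distribution function of these fields differs from $F_\circ$ by at most $\min\{1/P,F_\circ,1-F_\circ\}$. This bound has integral $O(P^{-1/2})$. As $|\ell_g'|\le2$,
$$
\frac1P\sum_{j=1}^P\ell_g(h_j)=-D(g)+O(P^{-1/2})\tag{11}
$$
uniformly in $g$.

For $m\in\{m_1,m_2\}$, call a residue class modulo $P/m$ in $\{1,\dots,P\}$ an *$m$-set*. An $m$-set $S$ has one field in each of $m$ consecutive intervals of $f_\circ$-mass $1/m$. Therefore
$$
\Big|\frac1m\sum_{j\in S}f(h_j)-\mathbb E_\circ f\Big|\le\frac{\mathrm V(f)}m.\tag{12}
$$
The $m_2$-sets partition the base coordinates, and each splits into $m_1$-sets.

**Stars.** A star of type $(m,\mathbf e,b)$ consists of an $m$-set $S$ and one new coordinate, its hub. With $\omega=\sqrt{8dm}$, set
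$$
J_j=\frac{\omega}{m}w_{\mathbf e}(h_j),\qquad A_{j,\rm hub}=A_{{\rm hub},j}=-J_j,\qquad h_{\rm hub}=-Tb-\sum_{j\in S}J_j\Lambda_\circ'(h_j).
$$
By (12) and Lemma C.1, $\sum_jJ_j^2\le\beta^2/8+16dN^2/m\le\beta^2/4$.

Integrating out the leaves, the star contributes $\sum_{j\in S}\Lambda_g(h_j)+H_S(g)$ to $\log Z(g)$, where
$$
H_S(g)=\log\int\exp\Big(h_{\rm hub}t+\sum_{j\in S}[\Lambda_g(h_j+J_jt)-\Lambda_g(h_j)]\Big)\mathrm d\mu_g(t).
$$
Expand the exponent to second order in $t$. By (5), the remainder is at most $\sum_j|J_j|^3\le\omega N/m$. By (5) and (12),
$$
\sum_jJ_j\ell_g'(h_j)=\omega\langle\mathbf e,\boldsymbol\xi(g)\rangle+O(\omega N/m),\qquad\sum_jJ_j^2\Lambda_g''(h_j)=c_{\mathbf e}(g)+O(N^3/m).
$$
Thus, uniformly in $g$,
$$
H_S(g)=\phi_{g,\mathbf e}\big(\omega\langle\mathbf e,\boldsymbol\xi(g)\rangle-Tb\big)+O(N^3m^{-1/2}).\tag{13}
$$

**Assembly.** We use the following types, each with a weight.

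- For $i=1,\dots,d$: size $m_1$, the $i$-th standard basis vector, and $b=0$. Write $\phi_{g,i}$ and $v_i$ for the corresponding quantities. The weight is $(T^6-T^4)/v_i$.
- For $r=1,\dots,R$: type $(m_2,\mathbf e_r,b_r)$, with weight $\lambda_r/T$.

For a type of weight $\rho$, the number of stars is a nonnegative integer within $1$ of $P\rho/\omega_2^2$. The weights sum to $O(N^{31})$.

The first family needs at most $3P/8+dm_1$ leaves, and the second at most $PN^2/T+Nm_2$. All stars can therefore be chosen disjoint. The remaining off-diagonal entries of $\mathbf A$ are zero.

We now have $P\le p\le2P$ and $\|\mathbf A-a\operatorname{Id}\|_{\rm op}\le\beta/2$. Each hub has $|h_{\rm hub}|\le2\sqrt m$, so $\|\mathbf h\|^2\le Cp$ and $\|\mathbf y\|^2\le Cp$. Set
$$
\eta=\frac{P}{p\,\omega_2^2}\ge N^{-632}\ge Np^{-1/2}.
$$
Then $\Phi=(\omega_2^2/P)\log Z+\text{const}$. By (11) and (13), a suitable choice of $c_0$ gives, uniformly in $g$ and with $\mathbf x=\mathbf x(g)$,
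$$
\begin{aligned}
\Phi(g)={}&-\omega_2^2D(g)+\sum_{i=1}^d\frac{T^6-T^4}{v_i}\big[\phi_{g,i}(T^{-2}x_i)-\phi_{\circ,i}(0)\big]\\
&+\sum_{r=1}^R\frac{\lambda_r}T\,\phi_{g,\mathbf e_r}\big(T(\langle\mathbf e_r,\mathbf x\rangle-b_r)\big)+O(N^{-2}).
\end{aligned}\tag{14}
$$
Indeed, the errors from (11), from (13), and from rounding the numbers of stars are respectively $O(\omega_2^2P^{-1/2})$, $O(N^{34}m_1^{-1/2})$ and $O(N\omega_2^3/P)$.

**Proof of (a).** First suppose that $D(g)>N^{-450}$, and put $Y=\omega_2^2D(g)\ge N^{180}$. Lemma C.2(a) gives $\omega_2\|\boldsymbol\xi\|\le\sqrt{8NY}$. By (14) and Lemma C.3(a),
$$
\Phi(g)\le-Y+CN^{31}\big(\sqrt{NY}+N^6\big)\le-1\le G_*-1.
$$

Now suppose that $D(g)\le N^{-450}$. Lemma C.2(a) gives first $\|\boldsymbol\xi\|\le3N^{-224}$, and then
$$
\omega_2^2D(g)\ge\tfrac12T^2\|\mathbf x\|^2-O(N^{-2}).
$$
The errors $\Delta$ in Lemma C.3(b) contribute $O(N^{34-450/12})=O(N^{-2})$ in total. Hence
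$$
\Phi(g)\le-\frac{T^2}2\|\mathbf x\|^2+\frac{T^2-1}2\|\mathbf x\|^2+\sum_r\lambda_r|\langle\mathbf e_r,\mathbf x\rangle-b_r|+O(N^{-2}).
$$
The right side is $G(\mathbf x)+O(N^{-2})$.

**Proof of (b).** Take $\mathbf u=T\mathbf x_0/\omega_2$ and $g=(1+\psi_{\mathbf u})g_\circ$. Then $\|\mathbf u\|\le N^{-308}$, and Lemma C.2(b) gives
$$
\|\mathbf x(g)-\mathbf x_0\|\le N^{-305},\qquad D(g)\le N^{-450},\qquad\omega_2^2D(g)\le\tfrac12T^2\|\mathbf x_0\|^2+N^{-2}.
$$
Since the functions $\phi$ are $1$-Lipschitz, we may replace $\mathbf x(g)$ by $\mathbf x_0$ in (14).

Apply the lower bounds of Lemma C.3. The quartic terms cost at most $3T^{-2}\|\mathbf x_0\|^4\le3N^{-2}$. The logarithmic terms cost $O(N^2T^{-1}\log N)$, and the errors $\Delta$ are bounded as before. Thus $\Phi(g)\ge G(\mathbf x_0)-O(N^{-2})$.

**Computation.** By (1), rounding $\mathbf A^{1/2}$ and $\mathbf A^{-1/2}\mathbf h$ to accuracy $p^{-C}$ changes $\Phi$ by $O(N^{-2})$ after adjusting $c_0$, and produces an $(a,\beta)$-instance. All errors $O(N^{-2})$ above are at most $1/N$ for large $N$.

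Every parameter of the construction is thus needed only to accuracy $N^{-O(1)}$. The integrals involved have bounded nesting depth and Gaussian tails. They may be truncated to $|h|\le C\sqrt{\log N}$, where $f_\circ\ge N^{-O(1)}$ and the integrands are $N^{O(1)}$-Lipschitz. Riemann sums and bisection therefore compute the instance in time $N^{O(1)}$. The formula $\mathbb E_\circ[w_{\mathbf e}\ell_g']$ computes $\mathbf x(g)$ in the same way. ∎

### C.4 Completing the proofs

*Proof of Theorem 3.3.* Consider a 3-CNF formula with $v$ variables and $O(v^3)$ distinct clauses. Let $d\ge3$ be least such that $d^2\lceil\log_2d\rceil\ge v$. Split the variables, with padding, into $d$ blocks of size $d\lceil\log_2d\rceil$. Put $K=2^{d\lceil\log_2d\rceil}\ge d^d$. An assignment is then a vector $\mathbf z\in\{0,\dots,K-1\}^d$.

We impose constraints of the form $\langle\boldsymbol\alpha_r,\mathbf z\rangle\in S_r$, where each $S_r\subseteq\{0,\dots,K^3-1\}$ is nonempty.

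- For each block $i$, require $z_i\in\{0,\dots,K-1\}$.
- For each clause, choose distinct blocks $i,j,l$ that together contain its variables. Require that $z_i+Kz_j+K^2z_l$ encode values of these blocks that satisfy the clause.

For $\mathbf z\in\mathbb R^d$, let
$$
\Gamma(\mathbf z)=-\tfrac12\sum_r\operatorname{dist}(\langle\boldsymbol\alpha_r,\mathbf z\rangle,S_r)^2.
$$
For a set $S=\{s_1<\dots<s_q\}$, the function $\frac12t^2-\frac12\operatorname{dist}(t,S)^2=\max_j(s_jt-s_j^2/2)$ equals an affine function plus
$$
\sum_{j<q}\frac{s_{j+1}-s_j}2\,\Big|t-\frac{s_j+s_{j+1}}2\Big|.
$$
The block constraints ensure that $\mathbf Q=\sum_r\boldsymbol\alpha_r\boldsymbol\alpha_r^\top\succeq\operatorname{Id}$. Complete the square to absorb the affine terms, and substitute $\mathbf x=\mathbf Q^{1/2}(\mathbf z-\mathbf z_0)$. All parameters are bounded by $K^{O(1)}$, so $\Gamma$ becomes a $(d,N)$-landscape for some $N$ with $K^{12}\le N\le K^{O(1)}$.

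Apply Theorem 3.4, and let $\hat g$ be a $p^{-1/2}$-NPMLE. If the formula is satisfiable, then $G_*=0$, and part (b) gives $\Phi(\hat g)\ge-2/N$. By part (a), the point $\mathbf z$ corresponding to $\mathbf x(\hat g)$ has $\Gamma(\mathbf z)\ge-3/N$. Each distance in $\Gamma(\mathbf z)$ is then at most $K^{-5}$.

Round $\mathbf z$ to the nearest integer vector $\hat{\mathbf z}$. Each $\langle\boldsymbol\alpha_r,\hat{\mathbf z}\rangle$ is an integer within $(3K^2+1)K^{-5}<1$ of $S_r$, and so lies in $S_r$. Thus $\hat{\mathbf z}$ is a satisfying assignment. We decide the formula by computing $\hat{\mathbf z}$ and testing it.

Here $\log p=O(d\log d)=o(v)$, and
$$
\log^2p/\log\log p=O(d^2\log d)=O(v).
$$
An algorithm with the stated running time would decide 3-SAT in time $2^{O(cv)+o(v)}$. For small $c$, this contradicts the randomized ETH. ∎

*Proof of Corollary 3.5.* Let $K=d^d$, $N=100dK$ and $G(\mathbf x)=\sum_iG_1(x_i)$, where
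$$
G_1(t)=\max_{s\in\mathbb Z,\,|s|\le K}\Big\{-\tfrac12(t-s)^2+\frac{\mathbf 1\{s=0\}}{16d}\Big\}.
$$
The function $G_1(t)+t^2/2$ is even, convex and piecewise linear, with $2K$ unit jumps in slope. So $G$ is a $(d,N)$-landscape, and $G_*=1/16$. Apply Theorem 3.4, and put $\mathcal K=\{g:\Phi(g)\ge-1/N\}$.

If some coordinate of $\mathbf x$ lies in $\mathbb Z+\frac12$, then $G(\mathbf x)\le-1/16$. By Theorem 3.4(a), this does not occur on $\mathcal K$. The sets
$$
\mathcal K_{\mathbf z}=\{g\in\mathcal K:\|\mathbf x(g)-\mathbf z\|_\infty<1/2\},\qquad\mathbf z\in\{-K,\dots,K\}^d\setminus\{0\},
$$
are therefore disjoint, compact and relatively open in $\mathcal K$. Since $G(\mathbf z)\ge0$, each contains a smooth positive density by Theorem 3.4(b). A maximizer of $\Phi$ on $\mathcal K_{\mathbf z}$ is a local minimizer of $\bar F_n$.

On $\mathcal K_{\mathbf z}$, some coordinate has $|x_i|>1/2$ and hence $G_1(x_i)\le0$. Thus
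$$
\Phi\le G_*-\frac1{16d}+\frac1N\le\max\Phi-\frac1N,
$$
and $\bar F_n-F_{n,*}\ge\eta/N\ge p^{-1/2}\ge d^{-Cd}$ there.

Finally, the flow $(q_t,g_t)$ is continuous in time and does not increase the Gibbs free energy $F_n(q,g)\ge\bar F_n(g)$ [FGSW23, Theorem 3.9 and Lemma B.3]. If $q_0$ is the posterior under $g_0$, then
$$
\bar F_n(g_t)\le F_n(q_t,g_t)\le F_n(q_0,g_0)=\bar F_n(g_0).
$$
So $g_t$ remains in $\mathcal K$, and by continuity in $\mathcal K_{\mathbf z}$. ∎

## D Proof of hardness beyond the noise threshold

We use the following result [GKK24, Theorem 1.1]. For every $\gamma>1$ there is $c_\gamma>0$ such that it is NP-hard to approximate
$$
\frac1q\log\sum_{\mathbf s\in\{\pm1\}^q}e^{\mathbf s^\top\mathbf J\mathbf s/2}
$$
within $c_\gamma$, given a symmetric $\mathbf J\in\mathbb R^{q\times q}$ with $\lambda_{\max}(\mathbf J)-\lambda_{\min}(\mathbf J)<\gamma$.

*Proof of Theorem 3.6.* Fix rationals $1<\gamma<a<\min\{\kappa_0,1.1\}$. Given $\mathbf J$, choose a rational $c$ such that $\mathbf A_0=c\operatorname{Id}-\mathbf J$ has spectrum in $[(a-\gamma)/3,a]$. The function
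$$
f(t)=\frac1q\log\sum_{\mathbf s\in\{\pm1\}^q}e^{t\mathbf 1^\top\mathbf s-\mathbf s^\top\mathbf A_0\mathbf s/2}
$$
is convex and $1$-Lipschitz. It suffices to approximate $f(0)$ within $c_\gamma$.

Let $r\ge50$ be a large constant integer, and set $\lambda=1/(2r+1)$ and $\varepsilon_0=\lambda^3/2$. For $t\ge0$, consider the instance of dimension $p=(2r+1)q$ given by
$$
\mathbf A=\mathbf A_0\oplus a\operatorname{Id}_{2rq},\qquad\mathbf h=(t\mathbf 1_q,\ 4\cdot\mathbf 1_{rq},\ -4\cdot\mathbf 1_{rq}).
$$
By (1), an algorithm with accuracy $\varepsilon=\varepsilon_0/2$, run on a rational approximation, returns an $\varepsilon_0$-NPMLE $g$ of this instance. Write $\Psi=p^{-1}\log Z$.

**Reduction to two-point priors.** Let $\mu$ be $\mu_g$ normalized to have mass one. Let $m$ be its mean, and set $\Delta=\int(1-\theta^2)\mathrm d\mu\in[0,1]$. Let $g'$ be the law on $\{\pm1\}$ with mean $m$. Then
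$$
\Psi(g)=\tfrac1p\log\mathcal Z(\mu)-\log\int e^{a\theta^2/2}\mathrm d\mu,\qquad\Psi(g')=\tfrac1p\log\mathcal Z(g')-\frac a2.
$$
By Jensen's inequality, the last terms contribute at most $a\Delta/2$ to $\Psi(g)-\Psi(g')$. By convexity $\mu\preceq g'$, so Lemma B.1 shows that the block $\mathbf A_0$ contributes at most $0$.

For the other coordinates, let $L_\pm=\int e^{\pm4\theta}\mathrm d\mu$, and define $L'_\pm$ in the same way from $g'$. We have $L_\pm\le L'_\pm\le(1+|m|)\cosh4$, and
$$
\sum_\pm(L_\pm'-L_\pm)=2\int(\cosh4-\cosh4\theta)\,\mathrm d\mu\ge2(\cosh4-1)\Delta.
$$
Using $\log x\le x-1$ and $(1-\lambda)(1-1/\cosh4)\ge0.95$, we obtain
$$
\Psi(g)-\Psi(g')\le\Delta\Big(0.55-\frac{0.95}{1+|m|}\Big)\le0.075.\tag{15}
$$

Let $g_{\rm sym}$ be uniform on $\{\pm1\}$. Since $g'\le2g_{\rm sym}$,
$$
\Psi(g')-\Psi(g_{\rm sym})\le\lambda\log2+\frac{1-\lambda}2\log(1-m^2\tanh^24)\le\lambda-0.49m^2.\tag{16}
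$$
Near-optimality of $g$, together with (15) and (16), forces $m^2<0.2$. The middle expression in (15) is then nonpositive, so $g'$ is itself an $\varepsilon_0$-NPMLE. Applying (16) again gives $m^2\le5\lambda$. Hence $u=\operatorname{artanh}m$ satisfies $|u|\le\delta:=3\sqrt\lambda$.

**Recovering a derivative.** The prior on $\{\pm1\}$ with mean $\tanh u$ has $\Psi=\lambda f(t+u)-U(u)+\text{const}$, where
$$
U(u)=\log\cosh u-\frac{1-\lambda}2\big[\log\cosh(u+4)+\log\cosh(u-4)\big].
$$
Note that $U''\le1$. Compare $u$ with $u+s$, and use convexity of $f$, to get
$$
s\big(\lambda f'(t+u)-U'(u)\big)-\tfrac12s^2\le\varepsilon_0\qquad\text{for all }s\in\mathbb R.
$$
Therefore $|f'(t+u)-U'(u)/\lambda|\le\sqrt{2\varepsilon_0}/\lambda=\sqrt\lambda$. From $g$ we can thus compute a number
$$
Y(t)\in[f'(t-\delta)-\delta,\ f'(t+\delta)+\delta].
$$
Taking the median of repeated runs makes the failure probability arbitrarily small.

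**Integration.** Let $k=\lceil\delta^{-3/2}\rceil$ and $t_*=k\delta$. Since $f'$ is increasing with values in $[-1,1]$,
$$
\Big|\delta\sum_{j=1}^kY(j\delta)-\big(f(t_*)-f(0)\big)\Big|\le4\delta+t_*\delta=O(\sqrt\delta).
$$
It remains to approximate $f(t_*)$. If $\mathbf s$ has $j$ negative entries, then
$$
\tfrac12|\mathbf s^\top\mathbf A_0\mathbf s-\mathbf 1^\top\mathbf A_0\mathbf 1|\le2a\sqrt{qj}\le a^2q/t_*+t_*j.
$$
Summing over $\mathbf s$ yields
$$
0\le f(t_*)-t_*+\frac{\mathbf 1^\top\mathbf A_0\mathbf 1}{2q}\le\frac{a^2}{t_*}+e^{-t_*}=O(\sqrt\delta).
$$
A constant number of calls to the algorithm therefore determines $f(0)$ within $O(\sqrt\delta)$, which is less than $c_\gamma$ for large $r$. The fields are bounded by a constant and the spectrum of $\mathbf A$ lies in $[(a-\gamma)/3,a]$, so all these instances belong to the stated class. ∎

## References

[AK91] D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. *STOC*, 1991.

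[BB19] R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* 276, 2019.

[BKW15] M. Braverman, Y. K. Ko and O. Weinstein. Approximating the best Nash equilibrium in $n^{o(\log n)}$-time breaks the exponential time hypothesis. *SODA*, 2015.

[Caf00] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214, 2000.

[EKZ22] R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields* 182, 2022.

[FGSW23] Z. Fan, L. Guan, Y. Shen and Y. Wu. Gradient flows for empirical Bayes in high-dimensional linear models. arXiv:2312.12708.

[FKL+25] Z. Fan, J. Ko, B. Loureiro, Y. M. Lu and Y. Shen. Dynamical mean-field analysis of adaptive Langevin diffusions. arXiv:2504.15556 and arXiv:2504.15558.

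[FSWW26] Z. Fan, Y. Shen, H. Wang and Y. Wu. Empirical Bayes linear regression in high dimensions: Method of moments and sub-linear sample complexity. arXiv:2608.16771.

[Fur81] H. Furstenberg. *Recurrence in Ergodic Theory and Combinatorial Number Theory*. Princeton University Press, 1981.

[GKK24] A. Galanis, A. Kalavasis and A. V. Kandiros. On sampling from Ising models with spectral constraints. arXiv:2407.07645.

[GLL20] R. Ge, H. Lee and J. Lu. Estimating normalizing constants for log-concave distributions: Algorithms and lower bounds. *STOC*, 2020. arXiv:1911.03043.

[GM26] P. Gupta and S. Mukherjee. Certified algorithms for Gaussian location mixture NPMLEs via discretized gradient flows. arXiv:2611.19882.

[GvdV01] S. Ghosal and A. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* 29, 2001.

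[IP01] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. System Sci.* 62, 2001.

[KM14] R. Koenker and I. Mizera. Convex optimization, shape constraints, compound decisions, and empirical Bayes rules. *J. Amer. Statist. Assoc.* 109, 2014.

[KS66] S. Karlin and W. Studden. *Tchebycheff Systems*. Interscience, 1966.

[Kun24] D. Kunisky. Optimality of Glauber dynamics for general-purpose Ising model sampling and free energy approximation. *SODA*, 2024.

[Lin95] B. Lindsay. *Mixture Models: Theory, Geometry and Applications*. IMS, 1995.

[Mil18] E. Milman. Spectral estimates, contractions and hypercontractivity. *J. Spectr. Theory* 8, 2018.

[MSS23] S. Mukherjee, B. Sen and S. Sen. A mean field approach to empirical Bayes estimation in high-dimensional linear regression. arXiv:2309.16843.

[MW25] A. Montanari and Y. Wu. Provably efficient posterior sampling for sparse linear regression via measure decomposition. *J. Amer. Statist. Assoc.*, 2025.

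[PY96] C. Papadimitriou and M. Yannakakis. On limited nondeterminism and the complexity of the V-C dimension. *J. Comput. System Sci.* 53, 1996.

[Zha26] Y. Zhang. Fast computation and theoretical guarantees for the NPMLE in exponential family mixtures. arXiv:2604.19725.
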